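# Curvature Thresholds for Collision-Free Coordinated Path Following of Fixed-wing UAVs on Self-Intersecting Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many fixed-wing UAVs can share a closed planar path that crosses itself. The UAVs stay on the path, keep a distance $d$ from one another, and fly at speeds between $v_{\min}$ and $(1+\varepsilon)v_{\min}$. The path must be flyable at full speed, and distinct stretches that come within $d$ of each other must make at least a fixed angle. The number of crossings is unrestricted. For small $\varepsilon$ we find two curvature thresholds, each up to constant factors. The largest curvature bound that guarantees a fleet size proportional to the path length has order $\varepsilon/d$. The largest bound that guarantees a given, sufficiently small fraction of the crossing-free capacity, independent of $\varepsilon$, has order $\varepsilon^3/d$. Below a small multiple of $\varepsilon^3/d$, an explicit rule makes an equally spaced formation safe by displacing each UAV by $O(d)$, once the spacing is a large enough multiple of $d$. The impossibility results cover all flights, including centralized and non-periodic ones.

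## I. Introduction

### A. Motivation

Chen, Cong, Wang, Xu and Shen [1] gave a distributed law that brings fixed-wing UAVs onto a common path at equal arc distances, under limits on forward and angular speed. Their work starts from two facts: the speed limits restrict the curvature that can be flown, and such a UAV cannot wait. Their statement on collision avoidance is restricted to paths without intersection points.

Survey and patrol routes often cross themselves. At a crossing, a UAV meets members of the fleet that are far from it in the sequence. If it stays on the path, it can only arrive slightly earlier or later. Two questions follow.

- Does a longer path carry proportionally more UAVs, however many crossings it has?
- When do the crossings cost only a constant factor, however narrow the speed range is?

In the worst case, each question is answered by a curvature bound tied to the speed range. Neither bound is the turning limit considered in [1].

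### B. Related Work

The hybrid laws in [1], [2] address convergence to a formation. The guiding vector fields in [3] also allow self-intersecting paths, but do not determine how many vehicles can fly them safely.

The closest problem formulation is that of Gonçalves et al. [4], who compute speed profiles for fixed-wing UAVs on intersecting periodic paths by centralized optimization. Related planners appear in [5], [6], and a crossing problem with deadlines is NP-complete [7]. These works treat a given instance. Explicit collision-free patterns are known for special geometries, including Lissajous curves [8] and grids [9], [10].

For general networks, Leighton, Maggs and Rao [11] used random delays and the Lovász local lemma to obtain schedules whose quality does not depend on network size; see also [12]. Their packets may wait. To our knowledge, no corresponding capacity theory was available for curved paths and vehicles that cannot wait.

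We use three earlier ideas. The moving signals of Section III-A generalize the green waves and grid rhythms of traffic control [9]. The two rounds of random delays in Section III-B follow [11]. Appendix B compares incidence counts at successive scales, as in Roth's work on Heilbronn's problem [13] and its development in [14].

### C. Contributions

Let $\Phi(\kappa_0)$ be the fraction of the crossing-free capacity that can be guaranteed on all closed paths with curvature at most $\kappa_0$ and the angle condition of Assumption 1. For sufficiently small $\varepsilon$, we prove the following.

- If $\kappa_0d\le c\varepsilon^3$, then $\Phi\ge c$. The flight is given by a deterministic rule that needs a common map and clock but no communication.
- If $\kappa_0d\le c\varepsilon$, then $\Phi\ge c\varepsilon^2$.
- If $\kappa_0d\ge C\varepsilon$, then $\Phi=0$.
- In all cases, $\Phi\le C(\varepsilon^3/(\kappa_0d))^{c}$. Thus the exponent $3$ cannot be lowered.

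The constants are far from practical values. We do not determine the exact order of $\Phi$ between the thresholds.

### D. Paper Organization

Section II states the problem. Section III constructs safe flights below the thresholds. Section IV constructs bad paths above them and combines the results. Section V concludes, and the appendices prove two lemmas.

### E. Notation

We write $\|t\|_h$ for the distance from $t$ to $h\mathbb Z$, and $\operatorname{avg}$ for a uniform average. Angles between lines lie in $[0,\pi/2]$. Positive constants $c,C$ may change from line to line and depend only on the angle $\alpha$ below. In Sections IV-A and IV-B and Appendix B they are absolute.

## II. The Capacity Problem for Fixed-wing UAVs

### A. System Model and Problem Description

As in [1], UAV $i$ obeys

$$\dot x_i=v_i\cos\theta_i,\qquad \dot y_i=v_i\sin\theta_i,\qquad \dot\theta_i=\omega_i,$$

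with inputs

$$0<v_{\min}\le v_i\le v_{\max},\qquad |\omega_i|\le\omega_{\max}. \tag{1}$$

Write $v_{\max}=(1+\varepsilon)v_{\min}$, with $0<\varepsilon\le1$. Let $\Gamma:\mathbb R/P\mathbb Z\to\mathbb R^2$ be a closed $\mathcal C^2$ path parametrized by arc length. Fix a safety distance $d>0$ and an angle $\alpha\in(0,\pi/3]$.

**Assumption 1.** The curvature satisfies $|\kappa|\le\kappa_0$. Whenever $|\Gamma(s)-\Gamma(s')|<d$ and $s,s'$ are more than $2d$ apart along $\Gamma$, their tangent lines make an angle of at least $\alpha$.

The angle condition excludes, for example, a long stretch flown in both directions. Let $\mathcal G(\kappa_0)$ be the set of paths satisfying Assumption 1. A *crossing* is an ordered pair $(a,a')$ of distinct parameters with $\Gamma(a)=\Gamma(a')$.

**Definition 1.** A *flight* consists of absolutely continuous functions $s_1,\dots,s_n:[0,\infty)\to\mathbb R$ with $v_{\min}\le\dot s_i\le v_{\max}$. It is *safe* if $|\Gamma(s_i(t))-\Gamma(s_j(t))|\ge d$ for all $t$ and $i\ne j$. The *capacity* $\operatorname{cap}(\Gamma)$ is the largest $n$ admitting a safe flight.

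If $\kappa_0\le\omega_{\max}/v_{\max}$, every flight satisfies (1), since $\omega_i=\kappa(s_i)\dot s_i$. Otherwise the turning limit only removes flights, so our impossibility results remain valid.

A large circle has capacity about $P/d$, which gives the natural normalization.

**Problem 1.** Determine how

$$\Phi(\kappa_0)=\inf_{\Gamma\in\mathcal G(\kappa_0)}\frac{\operatorname{cap}(\Gamma)}{P/d}$$

depends on $\kappa_0$ and $\varepsilon$.

In the proofs we take $d=v_{\max}=1$. The *pace* $dt/ds$ then lies in $[1,1+\varepsilon]$. For $\kappa_0\le1$, arcs of length at most $2$ are injective, and every safe flight has two properties.

- **(F1)** Distinct visits to the same point of the plane are at least one time unit apart.
- **(F2)** Each UAV completes a lap in time at most $2P$.

### B. The Challenge from Self-Intersections

The formation in [1] has constant arc distances. On a self-intersecting path this requirement can be arbitrarily costly, however small the curvature.

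**Proposition 1.** For every $\kappa_0>0$ and integer $m\ge1$, there is a path in $\mathcal G(\kappa_0)$ on which every safe flight with constant arc distances has $n\le P/((m+1)d)$.

*Proof.* Take a long closed curve with $m$ widely separated loops of lengths $\ell,2\ell,\dots,m\ell$, each closing at a right angle. For large $\ell$ it can be drawn in $\mathcal G(\kappa_0)$ with $P>(m+1)\ell$.

We claim that the points $s_i(0)+j\ell$, for $1\le i\le n$ and $0\le j\le m$, are at least $1$ apart modulo $P$. This is clear for equal $i$ or equal $j$. In any other violation, $s_{i'}$ stays at distance less than $1$ from $s_i+k\ell$ for some $i'\ne i$ and $1\le k\le m$. When UAV $i$ enters loop $k$, UAV $i'$ is that close to its exit, which is the same point of the plane. Hence $n(m+1)\le P$. ∎

The arc distances must therefore be allowed to vary. We use two lemmas to decide how.

**Lemma 1.** Let $d=1$, $8\kappa_0\le\sin^2\alpha$, $\Gamma\in\mathcal G(\kappa_0)$ and $\ell\ge1$.

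1. If $|\Gamma(s)-\Gamma(s')|\le\ell$, the angle between the tangent lines is at most $5\sqrt{\kappa_0\ell}$ or at least $\alpha/2$.
2. If $|\Gamma(s)-\Gamma(s')|<1$ and $s,s'$ are more than $2$ apart, there is a crossing $(a,a')$ with $|a-s|+|a'-s'|\le4/\sin\alpha$.
3. If $2\kappa_0\ell<\alpha$, distinct crossings $(a,a')$ and $(b,b')$ cannot satisfy both $|a-b|\le\ell$ and $|a'-b'|\le\ell$.
4. At most $C\ell$ crossings have their first coordinate in a given arc of length $\ell$.

*Proof.* See Appendix A. ∎

**Lemma 2 (Lovász local lemma [15]).** Consider finitely many events, each determined by a subset of a family of independent random variables. Suppose each has probability at most $p$ and shares variables with at most $\Delta$ events, including itself. If $ep\Delta\le1$, then with positive probability none occurs.

## III. Safe Flights Below the Thresholds

### A. A Constant Fraction of the Capacity

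A UAV needs a distance $\ell$ of order $d/\varepsilon$ to gain or lose one safety distance. By Lemma 1, a region of that size contains boundedly many directions of flight, each defined to accuracy $\sqrt{\kappa_0\ell}$. Treating each direction as exact causes a position error of order $\sqrt{\kappa_0\ell^3}$. This is of order at most $d$ when $\kappa_0d\le\varepsilon^3$.

**Theorem 1 (Constant fraction).** There are $c,C>0$ such that the following holds. If $\kappa_0d\le c\varepsilon^3$, $\Gamma\in\mathcal G(\kappa_0)$ and $P/n\ge Cd$, then $n$ UAVs have a safe flight using only the speeds $v_{\min}$ and $v_{\max}$. Each UAV stays within arc distance $Cd$ of its place in an equally spaced formation moving at constant speed.

*Proof.* Set

$$\Delta=\lceil968\pi/\alpha\rceil,\qquad g_0=\frac4{\sin(\alpha/2)},\qquad h_j=10^j(g_0+2),\qquad G=2h_{2\Delta}.$$

These depend only on $\alpha$. Since $P\ge2\pi/\kappa_0$, for small $c$ we can choose $\ell\in[2G/\varepsilon,4G/\varepsilon]$ with $P/\ell$ an even integer. Put $\vartheta=10\sqrt{\kappa_0\ell}$. As $\kappa_0\ell^3\le64cG^3$, we may also assume

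$$4\vartheta<\alpha,\qquad 2\ell g_0\vartheta\le1. \tag{2}$$

*Step 1: Fast and slow legs.* Let $p_k=1$ for even $k$ and $p_k=1+\varepsilon$ for odd $k$. Let $\tau$ be continuous, with $\tau(0)=0$ and slope $p_k$ on $[k\ell,(k+1)\ell]$. Let $\tau_k$ be the affine function agreeing with $\tau$ there. *Leg $k$* is the longer arc $[(k-1)\ell,(k+2)\ell]$, with reference point $k\ell$. Put $H=\tau(P)/n$, and assume $P/n\ge G+5$.

For each leg, UAV $i$ will choose an offset $o_{ik}\in[0,G]$ and follow the timetable

$$t=\tau_k(s)+iH+o_{ik}. \tag{3}$$

It changes from leg $k-1$ to leg $k$ where their two timetables agree. That point is within $G/\varepsilon\le\ell/2$ of $k\ell$, so any choice of offsets defines a flight.

On $[(k-\frac12)\ell,(k+\frac12)\ell]$, the function $\tau$ is the minimum or the maximum of $\tau_{k-1}$ and $\tau_k$. The time $t_i(s)$ at which UAV $i$ reaches $s$ is obtained by the same operation from the two timetables (3). Hence

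$$0\le t_i(s)-\tau(s)-iH\le G. \tag{4}$$

Since $|\tau(s)-(1+\varepsilon/2)s|\le2G$, this proves the assertion about the formation. It also shows that successive visits to any parameter modulo $P$ are at least $H-G\ge5$ apart. Distinct UAVs are therefore always more than $2$ apart along $\Gamma$.

*Step 2: Classes of legs.* Tile the plane by squares of side $\ell$, and assign leg $k$ to the square containing $\Gamma(k\ell)$. By Lemma 1(1), the oriented reference tangents of two legs in one square differ by at most $5\sqrt{2\kappa_0\ell}$ or by at least $\alpha/2$. By (2), the first alternative is an equivalence relation. It has at most $4\pi/\alpha$ equivalence classes. Split each according to the parity of $k$, and call the resulting sets *classes*.

A class $A$ has a single pace $p_A$. Choose one of its reference tangents $e_A$. Every tangent on every leg of $A$ is within angle $5\sqrt{2\kappa_0\ell}+2\kappa_0\ell\le\vartheta$ of $e_A$.

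Call $A$ and $B$ adjacent if their legs contain points less than $1$ apart in the plane and more than $2$ apart along $\Gamma$. The lines spanned by $e_A,e_B$ then make an angle of at least $\alpha-2\vartheta\ge\alpha/2$. In particular, $A\ne B$. The reference points of the two legs are within $5\ell$, which leaves at most $121$ possible squares for $B$. The adjacency graph thus has degree at most $\Delta$. Color its edges greedily with $1,\dots,2\Delta$ so that edges sharing a vertex have different colors.

*Step 3: Moving signals.* For an edge $AB$, let $g\in\mathbb R^2$ solve

$$\langle g,e_A\rangle=p_A,\qquad \langle g,e_B\rangle=p_B.$$

Then $|g|\le g_0$. Define $W_{AB}(z,t)=t-\langle g,z\rangle$. Along a timetable (3) on a leg of $A$,

$$\left|\frac{dW_{AB}}{ds}\right|=|\langle g,e_A-\Gamma'(s)\rangle|\le g_0\vartheta.$$

By (2), $W_{AB}$ stays within $1$ of its value at the reference point. The same holds for $B$.

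If the edge has color $j$, require this reference value to lie in

$$[0,h_j/4]+h_j\mathbb Z\quad\text{for one class},\qquad [h_j/2,3h_j/4]+h_j\mathbb Z\quad\text{for the other}. \tag{5}$$

All requirements on a leg can be met with one offset. Changing $o_{ik}$ shifts each reference value by the same amount, and the requirements have distinct periods. An interval of offsets of length $2h_j$ contains an admissible interval of length $h_j/4\ge2h_{j-1}$. Starting with $[0,G]$ and taking the periods in decreasing order gives nonempty nested intervals.

*Step 4: Safety.* Suppose two UAVs are less than $1$ apart at some time. By Step 1, their current legs belong to adjacent classes $A,B$. Their values of $W_{AB}$ differ by at most $g_0$. By (5), they differ by at least $h_j/4-2>g_0$, a contradiction. ∎

**Remark 1.** Once the signals are stored with the map, each UAV computes its offsets from its own index and the common clock. It need not know the offsets chosen by the others.

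### B. Capacity Proportional to Length

At larger curvature the signals lose their accuracy. One property survives up to curvature of order $\varepsilon/d$: two UAVs cannot meet twice within the distance needed to avoid one encounter.

**Theorem 2 (Proportional capacity).** There are $c,C>0$ such that, if $\kappa_0d\le c\varepsilon$, $\Gamma\in\mathcal G(\kappa_0)$ and $P/n\ge Cd/\varepsilon^2$, then $n$ UAVs have a safe flight.

*Proof.* Put $w=8/\sin\alpha$, $G=300w$, $p=1+\varepsilon/2$ and $H=pP/n$. Divide $\Gamma$ into equal *cells* of length $\lambda\in[4G/\varepsilon,8G/\varepsilon]$. Divide it also into equal *blocks* with length in $[2H/\varepsilon,4H/\varepsilon]$, using a single block if $P<2H/\varepsilon$.

Let $X_i$ interpolate linearly between independent uniform values in $[0,H/2]$ at the block endpoints. Let $Y_i$ do the same with values in $[0,G]$ at the cell endpoints. Both functions are $P$-periodic and $\varepsilon/4$-Lipschitz. Thus

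$$t_i^0(s)=ps+iH+X_i(s),\qquad t_i(s)=t_i^0(s)+Y_i(s)$$

have admissible paces. Successive visits to a parameter are at least $H/2-G\ge5$ apart, so distinct UAVs are more than $2$ apart along $\Gamma$. By Lemma 1(2), it suffices to arrange

$$\|t_i(a)-t_{i'}(a')\|_{nH}>w \tag{6}$$

for every crossing $(a,a')$ and all $i\ne i'$.

Call $(i,a,i',a')$ a *candidate* if $\|pa+iH-pa'-i'H\|_{nH}\le H$. Call a candidate a *threat* if $\|t_i^0(a)-t_{i'}^0(a')\|_{nH}\le2G$. Only threats can violate (6). For given $i,a,a'$ there are at most three candidates. By Lemma 1(4), each UAV has at most $C/\varepsilon$ candidates in each cell.

*Choice of the $X_i$.* Two threats to UAV $i$ in one cell involve different partners $i'$. Otherwise the partner's two times would be within $2\lambda+4G\le3\lambda$ modulo $nH$. Its two parameters would then be within $3\lambda$. This contradicts Lemma 1(3), because $\kappa_0\lambda\le8cG$ is small.

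At every parameter, one interpolation weight is at least $1/2$. Given $X_i$, a candidate is therefore a threat with probability at most $16G/H$, independently for different partners. So a given UAV has four or more threats in a given cell with probability at most $C(\varepsilon H)^{-4}$.

This event depends on at most $C/\varepsilon$ variables. Each variable affects at most $CH/\varepsilon$ such events, again by Lemma 1(4). Lemma 2 applies when

$$C(\varepsilon H)^{-4}\,H\varepsilon^{-2}\le1,$$

which holds for $H\ge C\varepsilon^{-2}$. Fix the $X_i$ so that each UAV has at most three threats per cell.

*Choice of the $Y_i$.* A threat violates (6) with probability at most $4w/G$. This event depends on at most four variables, each involved in at most six threats. Since $24e\cdot4w/G<1$, Lemma 2 gives a choice with no violation. ∎

### C. Tracking by Feedback

**Corollary 1.** Suppose $\kappa_0\le\omega_{\max}/v_{\max}$, and fix $d'<d$. After adjusting the constants in Theorem 1 or 2, a safe flight can be tracked from all sufficiently close initial states by feedback satisfying (1). The tracking errors tend to zero, and all mutual distances remain at least $d'$.

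*Proof.* Apply the theorem to the middle half of the speed range, obtaining a flight $s_i^*$. Let $s_i$ be the projection of UAV $i$ on the path, continued along its own branch at crossings. Let $\rho_i,\psi_i$ be its lateral and heading errors, as in [1]. With $u_i=\dot s_i^*-(s_i-s_i^*)$, set

$$v_i=\frac{1-\kappa(s_i)\rho_i}{\cos\psi_i}\,u_i,\qquad \omega_i=\kappa(s_i)u_i-v_i(\rho_i+\sin\psi_i).$$

Then $\dot s_i=u_i$, so $s_i-s_i^*$ decays exponentially. With distance flown as the independent variable, $\rho_i'=\sin\psi_i$ and $\psi_i'=-\rho_i-\sin\psi_i$. The linearization at zero is Hurwitz, so small errors remain small and tend to zero. The reference inputs satisfy (1) with a uniform margin, and the reference distances are at least $d>d'$. Both conclusions follow. ∎

## IV. Loss of Capacity Above the Thresholds

### A. Collapse of the Capacity

**Theorem 3 (Collapse).** There are absolute constants $\varepsilon_0,C>0$ such that $\Phi(\kappa_0)=0$ whenever $\varepsilon\le\varepsilon_0$ and $\kappa_0d\ge C\varepsilon$.

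*Proof.* Let $D=c_1/\varepsilon$, where $c_1\le1/4$ is a small absolute constant. Take $\varepsilon_0$ small enough that $D\ge100$. For even $M$, consider the graphs

$$A:\ y=\frac D\pi\sin\frac{\pi x}D,\qquad B:\ y=-\beta\frac D\pi\sin\frac{\pi x}D,\qquad 0\le x\le MD.$$

Choose $\beta\in(1,1.1)$ so that each arch of $B$ is longer by exactly $1$ than an arch of $A$. All arches have length at most $2D$ and curvature at most $4/D$. The graphs come within distance $1$ only near the nodes $(kD,0)$, where they are nearly perpendicular.

A *weave* traverses $B$, returns below the axis, and then traverses $A$. Starting from a point called the gate, join weaves of rapidly increasing sizes $M_1=16,M_2,\dots,M_m$ from left to right. Close the path above them. This can be done with curvature at most $4/D$, no further close approaches, and length at most $C_1M_jD$ from the gate to the end of weave $j$. Here $C_1$ is absolute. The path lies in $\mathcal G(\kappa_0)$ if $\kappa_0\ge4\varepsilon/c_1$.

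Fix a safe flight, a weave $j$, and two passages through the gate at times $u,u'$. Let $\delta_k$ be the time at which the second reaches node $k$ on $B$, minus the time at which the first reaches it on $A$. Then

$$\delta_{k+1}-\delta_k\in[1-2\varepsilon D,\,1+2\varepsilon D]\subset[1/2,3/2].$$

By (F1), $|\delta_k|\ge1$, so the sequence cannot pass from negative to positive values. Hence $\delta_0\notin[-M_j/2,0]$.

Let $\ell_j$ be the path length from the start of $B$ to the start of $A$. If $c_1\le1/(8C_1)$, then

$$|\delta_0-(u'-u-\ell_j)|\le\varepsilon C_1M_jD\le M_j/8.$$

Thus no difference of gate times lies within $M_j/8$ of $L_j=\ell_j-M_j/4$.

Let $r(x)$ be the largest number of gate times in a half-open interval of length $x$, divided by $x$. Choose $b_j\in[M_j/16,M_j/8]$ with $L_j/b_j$ an integer. Split any interval of length $2L_j$ into pieces of length $b_j$. Two pieces at offset $L_j$ cannot both contain a gate time, so

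$$r(2L_j)\le r(b_j)/2.$$

Choose $M_{j+1}\ge160L_j$. Then $b_{j+1}\ge10L_j$, and

$$r(b_{j+1})\le1.2\,r(2L_j)\le0.6\,r(b_j).$$

By (F1), $r(b_1)\le2$. By (F2), the long-run frequency at the gate is at least $n/(2P)$. Therefore $n/P\le2r(2L_m)\le2(0.6)^{m-1}$. Let $m\to\infty$. ∎

### B. Sharpness of the Cubic Threshold

Two bundles of straight lanes can pass through each other by using one moving signal. We bend the lanes of one bundle slightly, at many scales, so that no such interleaving is possible.

Let $\gamma>0$ be smaller than a suitable absolute constant, and suppose $\varepsilon\le\gamma^{100}$. For $j\ge0$, put

$$\gamma_j=\gamma2^{-j/20},\qquad \vartheta_j=\varepsilon/\gamma_j^2,$$

and let $N_j$ be the largest power of two not exceeding $\gamma_j2^j/\varepsilon$. Let $J$ be the first index with $N_J\ge\varepsilon^{-3}$. Set $N=N_J$ and $R=4N$. Then $\varepsilon^{-2}\le\gamma2^{0.95J}\le4\varepsilon^{-2}$, which gives

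$$\varepsilon^{1/8}\le\gamma_J\le\varepsilon^{1/10}. \tag{7}$$

For phases $\xi_j$ to be chosen, define

$$f_0(x,y)=\sum_{j<J}\gamma_jN_j\sin\!\left(\frac{\vartheta_jx}{\gamma_jN_j}+\frac{y}{4N_j}+\xi_j\right),\qquad f=f_0+\frac{xy}{100R}.$$

Summing geometric series yields

$$|f_0|\le C\varepsilon^{1/10}R,\quad |\partial_yf_0|\le C\gamma,\quad |\partial_xf_0|\le C\varepsilon^{3/4},\quad |\partial_x^2f_0|\le C\varepsilon^3\gamma^{-6}. \tag{8}$$

For the last bound, the $j$th term is at most $\vartheta_j^2/(\gamma_jN_j)\le2\varepsilon^3\gamma^{-6}2^{-0.7j}$.

The *junction* has $N$ eastward lanes $y=4\mu+f(x,4\mu)$, $0\le x\le R$, and $N$ northward lanes $x=4\nu$, where $0\le\mu,\nu<N$. Lanes of the same family are more than $1$ apart, and lanes of different families are nearly perpendicular.

A *passage* is one traversal of one lane by one UAV. Given a finite collection of passages, define

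$$\Lambda_B(t)=\frac1B\left(1-\frac{|t|}B\right)_+,\qquad I(B)=\operatorname*{avg}_{\mu,\nu}\sum_{t,t'}\Lambda_B(t-t').$$

Here $t$ and $t'$ range over the times at which the passages on lanes $\mu$ and $\nu$, respectively, reach their common point. By (F1), $I(1)=0$. The next lemma says that the two bundles must also be nearly disjoint in time on a scale comparable to the whole junction.

**Lemma 3.** The phases can be chosen so that, for every safe flight, every $T\ge1$, and every collection of passages through the junction during $[0,T]$,

$$I(\gamma R)\le C\gamma^{1/24}T.$$

*Proof.* See Appendix B. ∎

**Theorem 4 (Cubic threshold).** There are absolute constants $\varepsilon_0,c,C>0$ such that, for $\varepsilon\le\varepsilon_0$ and all $\kappa_0>0$,

$$\Phi(\kappa_0)\le C\left(\frac{\varepsilon^3}{\kappa_0d}\right)^{c}.$$

*Proof.* We first construct a path with curvature at most $C\varepsilon^3\gamma^{-6}$ and capacity at most $C\gamma^{1/48}P$.

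*Step 1: A module.* Take a ribbon of $N$ lanes, spaced $4$ apart, whose shape is fixed at scale $R$. It passes the junction eastward, makes three right turns, passes it northward, and turns east again. On the eastward pass, switch the displacement $f$ on and off by a fixed smooth cutoff in $x/R$.

Ignore $f_0$ for the moment. The lane at offset $y$ has length $R\,e(y/R)$ for a fixed smooth function $e$. To equalize these lengths, append $M$ bumps on which this lane is the graph of

$$x\mapsto y+R\,z(y/R)\,b(x/R).$$

Here $b$ is a fixed nonzero smooth bump with $|b|,|b'|\le1/10$. Each bump adds a length $R\,E(z)$, where $E$ is smooth and $E'(1)>0$. For a large absolute $M$, the equation $e+ME(z)=ME(1)$ has a solution $z$ that is $\mathcal C^1$-close to $1$. The lanes remain more than $1$ apart and now have equal lengths. By (8), restoring $f_0$ changes lengths by $O(\varepsilon^{1/10}R)$.

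*Step 2: The path.* Join $m=\lceil4\gamma^{-2}\rceil$ modules in series, numbered $q=0,\dots,m-1$. In module $q$, lengthen the southward and northward sides of the loop by $q\gamma R/8$ each. Call the entrance of the first module the gate.

Fan out the free lane ends and join them into one closed curve, using arcs of curvature at most $1/R$ with only isolated perpendicular crossings. Their lengths play no role. By (8), the path satisfies Assumption 1 with curvature at most $C\varepsilon^3\gamma^{-6}$.

*Step 3: Counting pairs.* Fix a safe flight of $n$ UAVs and a large $T$. Select the passages along the ribbon that cross the gate during $[0,T/2]$. They all leave the last module before time $T$. Write their number as $rNT$. By (F1) and (F2), for large $T$,

$$n/(5P)\le r\le1.$$

Consider two selected passages with gate times $u,u'$. In module $q$, compare the first on its eastward pass with the second on its northward pass. Their times at the common point satisfy

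$$t-t'=u-u'-A-q\gamma R/4+O(\gamma^2R).$$

Here $A$ depends on the two lanes but not on $q$, and $|A|\le C_0R$ for an absolute $C_0$. The error term covers the length discrepancies $O(m\varepsilon^{1/10}R)$ and the effect of speed variation, which is $O(\varepsilon\gamma^{-3}R)$.

If $C_0R\le u-u'\le R/(2\gamma)$, some module has $|t-t'|\le\gamma R/2$. The pair contributes at least $1/(2\gamma R)$ to $N^2I(\gamma R)$ in that module. Summing Lemma 3 over the modules bounds the number of these pairs by

$$C\gamma^{1/24}N^2TR/\gamma.$$

By (F1), at most $CN^2TR$ pairs have $|u-u'|<C_0R$.

Now cover $[0,T/2]$ by at most $2\gamma T/R$ disjoint intervals of length $R/(2\gamma)$. By Cauchy–Schwarz, at least $r^2N^2TR/(2\gamma)$ ordered pairs have gate times in a common interval. Comparing the counts gives $r^2\le C\gamma^{1/24}+C\gamma$. Hence $n/P\le C\gamma^{1/48}$.

*Step 4: Choice of $\gamma$.* Put $X=\kappa_0/\varepsilon^3$. For bounded $X$, the theorem follows from $\Phi\le1$. For $X\ge C\varepsilon^{-2}$, it follows from Theorem 3. In the remaining case take $\gamma=X^{-1/300}$. For large $X$,

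$$\varepsilon\le(C/X)^{1/2}\le\gamma^{100},\qquad C\varepsilon^3\gamma^{-6}\le\kappa_0.$$

The construction applies and gives $\Phi\le CX^{-1/14400}$. ∎

### C. The Two Thresholds

For $\varphi\ge0$, let $\kappa^*(\varphi)=\sup\{\kappa_0:\Phi(\kappa_0)>\varphi\}$. This is the critical curvature for guaranteeing more than a fraction $\varphi$ of the crossing-free capacity.

**Theorem 5.** Fix $\alpha\in(0,\pi/3]$. There are $\varepsilon_0,\varphi_0,c,C>0$ such that, for $0<\varepsilon\le\varepsilon_0$,

$$c\,\frac{\varepsilon}{d}\le\kappa^*(0)\le C\,\frac{\varepsilon}{d},$$

and, for every $\varphi\in(0,\varphi_0)$,

$$c\,\frac{\varepsilon^3}{d}\le\kappa^*(\varphi)\le C\varphi^{-C}\,\frac{\varepsilon^3}{d}.$$

*Proof.* One UAV is always safe, and $\max\{1,\lfloor x\rfloor\}\ge x/2$. Theorems 1 and 2 therefore give $\Phi\ge c$ and $\Phi\ge c\varepsilon^2$ in their respective ranges. These are the lower bounds. Theorems 3 and 4 give the upper bounds. ∎

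## V. Conclusion

For a narrow speed range and crossing angles bounded below, the worst-case capacity of a self-intersecting path is governed by its curvature. It is proportional to length up to curvature of order $\varepsilon/d$. It is a constant fraction of the crossing-free capacity up to curvature of order $\varepsilon^3/d$. Both orders are optimal against arbitrary flights on the path.

The exact order of $\Phi$ between the thresholds remains open, as do useful constants. The feedback in Corollary 1 is local, and speed is a direct input, as in [1]. Safe acquisition from distant initial states and bounded acceleration are not treated.

## Appendix A: Proof of Lemma 1

Suppose $|\Gamma(s)-\Gamma(s')|\le\ell$, and that the angle $\theta$ between the tangent lines satisfies $\sin^2\theta\ge8\kappa_0\ell$. Put $h=2\ell/\sin\theta$. For $|u|,|u'|\le h$, write

$$\Gamma(s+u)-\Gamma(s'+u')=\Gamma(s)-\Gamma(s')+L(u,u')+E(u,u'),$$

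where $L(u,u')=u\Gamma'(s)-u'\Gamma'(s')$ and $|E|\le\kappa_0h^2\le\ell$.

The inverse of $L$ has norm at most $1/\sin\theta$ from the Euclidean norm to the maximum norm. Therefore

$$(u,u')\mapsto-L^{-1}\big(\Gamma(s)-\Gamma(s')+E(u,u')\big)$$

maps $[-h,h]^2$ into itself. By Brouwer's theorem, the two arcs meet.

At the meeting point, their angle differs from $\theta$ by at most $2\kappa_0h\le\theta/2$. It is nonzero, so the parameters are distinct. They are more than $2$ apart because short arcs are injective. Assumption 1 now gives $3\theta/2\ge\alpha$. If instead $\sin^2\theta<8\kappa_0\ell$, then $\theta\le5\sqrt{\kappa_0\ell}$. This proves (1). Taking $\ell=1$ and $\theta\ge\alpha$ proves (2).

For (3), if $\Gamma(a)=\Gamma(b)$, injectivity of arcs with total turning less than $\pi$ gives $a=b$ and $a'=b'$. Otherwise both arcs have a tangent parallel to their common chord. The angle at $(a,a')$ is then at most $2\kappa_0\ell<\alpha$, a contradiction.

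For (4), consider crossings whose first coordinates lie in an arc of length $1/2$. By (3) with $\ell=2$, their second coordinates are more than $2$ apart. The corresponding points are less than $1$ apart, so their tangent lines differ pairwise by at least $\alpha$. There are at most $\pi/\alpha$ such crossings. ∎

## Appendix B: Proof of Lemma 3

We pass from $I(1)=0$ to $I(\gamma R)$ in steps $j=0,\dots,J$. At step $j$, put $B=2^j$. Put $B'=2B$ if $j<J$, and $B'=\gamma R$ if $j=J$. By (7), $B\le B'$ in both cases.

Divide each family of lanes into consecutive groups of $N_j$. A *block* is a pair of groups, one from each family. Then $I(B')-I(B)$ is an average over blocks. Fix a block, with $x$-range $[x_0,x_0+4N_j]$. Lane averages below are taken within this block.

*Step 1: Removing speed variation.* Let $s_\mu(x)$ be arc length along eastward lane $\mu$, and define

$$a_\mu(x)=s_\mu(x)-4\mu-f(x,4\mu).$$

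Within the block, flight times differ from lengths by at most $C\varepsilon N_j\le C\gamma_jB$. Hence

$$t-t'=u-u'+a_\mu(4\nu)+O(\gamma_jB),\qquad u\in U_\mu,\quad u'\in V_\nu.$$

The sets $U_\mu,V_\nu$ are the entry times into the block, each translated by a constant depending only on its lane. They are $1$-separated and have at most $T+1$ elements.

For $B''\in\{B,B'\}$, the kernel $\Lambda_{B''}$ has Lipschitz constant $(B'')^{-2}$, and at most $CTB''$ pairs matter at each crossing. Dropping the error term therefore changes the block average by at most $C\gamma_jT$. It remains to estimate

$$S=\operatorname*{avg}_{\mu,\nu}\sum_{u,u'}(\Lambda_{B'}-\Lambda_B)\big(u-u'+a_\mu(4\nu)\big).$$

*Step 2: Cauchy–Schwarz.* Let $b_B$ be the uniform probability density on $[-B/2,B/2]$, and put $g^\pm=b_{B'}\pm b_B$. Then $\Lambda_{B'}-\Lambda_B=g^-*g^+$. Define

$$F_\mu(t)=\sum_{u\in U_\mu}g^-(t-u),\qquad K_\nu(t)=\sum_{u'\in V_\nu}g^+(t-u').$$

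These functions are bounded by $4$ in absolute value and have $L^1$ norm at most $CT$. Since

$$S=\operatorname*{avg}_\nu\int K_\nu(t)\operatorname*{avg}_\mu F_\mu\big(t-a_\mu(4\nu)\big)\,dt,$$

Cauchy–Schwarz gives

$$S^2\le CT\operatorname*{avg}_{\mu,\mu'}\operatorname*{avg}_\nu Q\big(h(4\nu)\big). \tag{9}$$

Here, for each pair $\mu,\mu'$,

$$Q(z)=\int F_\mu(t-z)F_{\mu'}(t)\,dt,\qquad h=a_\mu-a_{\mu'}.$$

The function $Q$ has three properties.

- It satisfies $|Q|\le CT$.
- It is $CT/B$-Lipschitz. Indeed, for $B_1,B_2\in\{B,B'\}$, the function $b_{B_1}*b_{B_2}$ has Lipschitz constant $1/(B_1B_2)$, and at most $CT\max(B_1,B_2)$ pairs contribute at any point.
- It has a primitive bounded by $CTB'$. Since $\int g^-=0$, the function $g^-$ has a primitive bounded by $1$ and supported in $[-B'/2,B'/2]$. Hence $F_\mu$ has a primitive bounded by $2B'$.

*Step 3: Cancellation along a lane.* We have $a_\mu'=\Psi(\partial_xf(x,4\mu))$, where $\Psi(z)=\sqrt{1+z^2}-z$. On the relevant range $|z|\le1/10$, we have $0.9\le|\Psi'|\le1.1$. By (8),

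$$|h'|\le C(\varepsilon^{3/4}+N_j/N)\le C\gamma_jB.$$

Replacing the average over $\nu$ by the average over $x\in[x_0,x_0+4N_j]$ thus costs at most $C\gamma_jT$.

Let $\sigma=h'(x_0)$, and let $\eta$ be the maximum of $|h'-\sigma|$ on this interval. Integrating the identity $\sigma Q(h)=Q(h)h'-Q(h)(h'-\sigma)$ gives, for $\sigma\ne0$,

$$\left|\operatorname*{avg}_\nu Q\big(h(4\nu)\big)\right|\le CT\left(\gamma_j+\frac{B'/N_j+\eta}{|\sigma|}\right). \tag{10}$$

Only $f_0$ makes $\partial_xf$ vary with $x$. By (7), $\vartheta_i/\gamma_i\le\varepsilon^{1/2}$. Therefore

$$\begin{aligned}\eta&\le C\sum_{i<J}\vartheta_i\min\{1,\varepsilon^{1/2}N_j/N_i\}\\&\le C\vartheta_j\sum_{k\in\mathbb Z}2^{k/10}\min\{1,\varepsilon^{1/2}2^{-0.95k}\}\\&\le C\vartheta_j\varepsilon^{1/19}\le C\vartheta_j\gamma_j^{1/3}.\end{aligned} \tag{11}$$

*Step 4: The scales $j<J$.* Put $\delta_j=\gamma_j^{1/12}$. Call a pair $\mu,\mu'$ in a block *bad* if $|\sigma|<\vartheta_j\delta_j^3$. Since $B'/N_j\le4\vartheta_j\gamma_j$, equations (10) and (11) bound the contribution of every other pair by $CT\delta_j$.

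Let $\beta_j$ be the fraction of bad pairs, averaged over all blocks. It depends on the phases but not on the flight. By (9), Step 1 and concavity of the square root,

$$|I(2^{j+1})-I(2^j)|\le CT(\delta_j+\beta_j)^{1/2}. \tag{12}$$

Choose the phases independently and uniformly in $[0,2\pi)$. The fraction of pairs with $|\mu-\mu'|<\delta_jN_j$ is at most $2\delta_j+1/N_j\le3\delta_j$. For any other pair, condition on all phases except $\xi_j$. Then

$$\partial_xf(x_0,4\mu)-\partial_xf(x_0,4\mu')$$

is a constant plus a sinusoid in $\xi_j$, with amplitude

$$2\vartheta_j\left|\sin\frac{\mu-\mu'}{2N_j}\right|\ge c\vartheta_j\delta_j.$$

A sinusoid with amplitude $A$ and uniform phase falls in an interval of length $l$ with probability at most $C\sqrt{l/A}$. Since $|\Psi'|\ge0.9$, the pair is bad with probability at most $C\delta_j$. Thus $\mathbb E\beta_j\le C\delta_j$, and

$$\mathbb E\sum_{j<J}(\delta_j+\beta_j)^{1/2}\le C\sum_{j\ge0}\gamma_j^{1/24}\le C\gamma^{1/24}.$$

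Fix phases for which the sum is at most its expectation. By (12), $I(2^J)\le C\gamma^{1/24}T$ for every safe flight.

*Step 5: The last scale.* For $j=J$, there is one block. We have $B'/N=4\gamma$ and, by (8), $\eta\le C\varepsilon^{3/4}\le\gamma$. The term $xy/(100R)$ in $f$ gives

$$|\sigma|\ge c|\mu-\mu'|/N-C\varepsilon^{3/4}.$$

Hence $|\sigma|\ge c\sqrt\gamma$ for all but a fraction $3\sqrt\gamma$ of the pairs. Equations (9) and (10), together with Step 1, yield

$$|I(\gamma R)-I(2^J)|\le C\gamma^{1/4}T.$$

Adding the bound from Step 4 proves the lemma. ∎
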